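\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{An elementary proof of generic incomparability\\
in the resource theory of coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cunden, Facchi, Florio and Gramegna proved that, for two independent and
uniformly distributed pure states in dimension $n$, the probability that the
first can be converted into the second by an incoherent operation tends to zero
as $n\to\infty$. We give a short elementary proof of their theorem, which also
shows that this probability is at most $(4n-3)^{-1/4}$ for every $n$. A linear
change of variables reduces the problem to a comparison of two uniform samples
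from the unit interval. That comparison is solved exactly by cutting a sequence
of partial sums at its minimum. No limit theorem, zero--one law or concentration
inequality is used.
\end{abstract}

\section{Introduction}

A resource theory orders quantum states by convertibility, and one way to measure
the strength of this order is to ask how often it relates two random states. For
entanglement, Nielsen~\cite{Nielsen} conjectured that this almost never happens
in high dimension. The conjecture is now a theorem of Jain, Kwan and
Michelen~\cite{JKM}. Its counterpart for coherence had been proved earlier by
Cunden, Facchi, Florio and Gramegna~\cite[Theorem~3]{CFFG}. It states that two
independent uniform points of the simplex are related by majorization with
probability tending to zero.

We know of two proofs of the latter result. The original one follows a strategy
of Pittel~\cite{Pittel}. It identifies the scaling limit of the smallest
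components of a random point, and so arrives at an integrated random walk. The
Kolmogorov zero--one law and the Lindeberg--Feller theorem then show that this
walk cannot stay nonnegative forever. The second
proof~\cite[Theorem~1.2]{JKM} gives the rate $O((n/\log n)^{-1/16})$. It uses
concentration estimates to approximate the problem by an integrated random walk,
and then applies the persistence theorem of Dembo, Ding and Gao~\cite{DDG}. Both
results are reviewed in~\cite{CCGO}.

The aim of this note is to dispense with both the approximation and the
asymptotic theory of the walk. We work at fixed $n$ and include the majorization
event in a larger event, whose probability is exactly
\[
\frac12\cdot\frac56\cdot\frac9{10}\cdots\frac{4n-7}{4n-6}\qquad(n\geq2).
\]
The inclusion follows from one linear identity. The probability is found by a
counting argument and the binomial series.

Section~\ref{sec:resource} fixes the notation. Section~\ref{sec:random} relates
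random pure states to uniform samples and states the product formula, whose proof
is in the Appendix. The theorem is deduced in Section~\ref{sec:volume}.
Section~\ref{sec:remarks} discusses the origin of the ideas and the scope of the
method.

\section{Coherence and majorization}\label{sec:resource}

Fix an orthonormal basis of $\mathbb C^n$, the incoherent basis. A pure state
$\psi$ with amplitudes $\psi_1,\dots,\psi_n$ determines the point
$\delta(\psi)=(|\psi_1|^2,\dots,|\psi_n|^2)$ of the simplex $\Delta_{n-1}$ of
probability vectors. Let $x_1\leq\dots\leq x_n$ be the components of
$\delta(\psi)$ in \emph{increasing} order, and put
\[
L_k=x_1+\dots+x_k,\qquad x_0=L_0=0.
\]
Primed symbols refer to a second state $\psi'$. As in~\cite{CFFG}, the notation
$\psi\prec\psi'$ means that $\delta(\psi)$ is majorized by $\delta(\psi')$: for
each $k$, the sum of the $k$ largest components of $\delta(\psi)$ is at most the
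corresponding sum for $\delta(\psi')$. Both vectors have total mass one, so
\begin{equation}\label{eq:maj}
\psi\prec\psi'\quad\Longleftrightarrow\quad
L_k\geq L'_k\ \text{ for all }1\leq k\leq n-1.
\end{equation}

The following known criterion gives this relation its physical meaning. It plays
no part in the proofs.

\begin{thm}[\cite{Du,Zhu}]
An incoherent operation (IO) mapping the pure state $\psi$ to the pure state
$\psi'$ exists if and only if $\psi\prec\psi'$.
\end{thm}

\section{Random pure states and uniform samples}\label{sec:random}

A \emph{random pure state} is one drawn from the unitarily invariant measure. It
can be obtained by normalizing a vector of independent standard complex
Gaussians. Their squared moduli are i.i.d.\ exponential variables, whose joint
density depends only on their sum. Hence $\delta(\psi)$ is uniform on
$\Delta_{n-1}$, and $(x_1,\dots,x_n)$ is uniform on
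\[
C=\{0\leq x_1\leq\dots\leq x_n,\ \ x_1+\dots+x_n=1\}.
\]

By an \emph{ordered sample} of size $m$ from an interval we mean $m$ independent
uniform points of that interval, listed in increasing order. For the interval
$[a,b]$, this is the same as a uniform point of
$\{a\leq u_1\leq\dots\leq u_m\leq b\}$.

\begin{lem}\label{lem:change}
For a random pure state in $\mathbb C^n$, let $U_j=L_j+(n-j)x_j$. Then
$(U_1,\dots,U_{n-1})$ is distributed as an ordered sample from $[0,1]$, and
\begin{equation}\label{eq:identity}
U_1+\dots+U_k=(n-k+1)L_k+2(L_1+\dots+L_{k-1}),\qquad 1\leq k\leq n-1.
\end{equation}
\end{lem}

\begin{proof}
We have $U_0=0$, $U_n=L_n$ and $U_j-U_{j-1}=(n-j+1)(x_j-x_{j-1})$. Thus
$x\mapsto U$ is an invertible linear map that takes $C$ onto
$\{0\leq U_1\leq\dots\leq U_{n-1}\leq U_n=1\}$. Such a map carries the uniform
distribution to the uniform distribution. To get~\eqref{eq:identity}, sum
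$U_j=(n-j+1)L_j-(n-j)L_{j-1}$ over $1\leq j\leq k$.
\end{proof}

The coefficients in~\eqref{eq:identity} are positive. Majorization therefore
forces the partial sums of one ordered sample to stay above those of another.
The probability of this event can be computed exactly.

\begin{prop}\label{prop:exact}
Let $U$ and $U'$ be independent ordered samples of size $m\geq0$ from $[0,1]$,
and let $T_k=\sum_{j=1}^k(U_j-U'_j)$, with $T_0=0$. Then
\begin{equation}\label{eq:q}
q_m:=P\bigl(T_k\geq0\text{ for all }0\leq k\leq m\bigr)
=\prod_{j=1}^m\frac{4j-3}{4j-2}.
\end{equation}
\end{prop}

\section{Volume of the set of convertible pairs}\label{sec:volume}

\begin{thm}\label{thm:main}
For every $n\geq1$, two independent random pure states $\psi,\psi'$ in
$\mathbb C^n$ satisfy
\[
P(\psi\prec\psi')\leq\prod_{j=1}^{n-1}\frac{4j-3}{4j-2}\leq(4n-3)^{-1/4}.
\]
In particular, $P(\psi\prec\psi')\to0$ as $n\to\infty$.
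\end{thm}

\begin{proof}
Lemma~\ref{lem:change} turns $\psi$ and $\psi'$ into independent ordered samples
$U$ and $U'$ of size $n-1$. If $\psi\prec\psi'$, then \eqref{eq:maj}
and~\eqref{eq:identity} give $T_k\geq0$ for all $k\leq n-1$. Hence
$P(\psi\prec\psi')\leq q_{n-1}$, which by Proposition~\ref{prop:exact} is the
first inequality. Since $t/(t+1)$ is increasing for $t>0$,
\[
\Bigl(\frac{4j-3}{4j-2}\Bigr)^4
\leq\frac{4j-3}{4j-2}\cdot\frac{4j-2}{4j-1}\cdot\frac{4j-1}{4j}\cdot\frac{4j}{4j+1}
=\frac{4j-3}{4j+1}.
\]
The product over $1\leq j\leq n-1$ telescopes and gives
$q_{n-1}^4\leq1/(4n-3)$.
\end{proof}

By symmetry, the probability that the two states are comparable in either
direction is at most $2(4n-3)^{-1/4}$.

\section{Concluding remarks}\label{sec:remarks}

\subsection{Order statistics and fluctuation theory}

Both steps adapt classical ideas. The change of variables in
Lemma~\ref{lem:change} is the normalized-spacings representation of exponential
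order statistics~\cite{Renyi}. In reliability theory the $U_j$ are called scaled
total times on test, and their connection with the Lorenz curve is well
known~\cite{CS}. Forms of this representation are applied to majorization
in~\cite{JKM,CCGO,BCGL}.

Cutting a path at its extremum, and then taking the square root of a generating
function, is how Dembo, Ding and Gao~\cite[Section~2]{DDG} prove Sparre
Andersen's formula for ordinary random walks. For an integrated walk the two
pieces are dependent, and~\cite{DDG} needs further work to decouple them. For two
ordered samples, the minimum of $T$ can only occur where the merged sample splits
into two balanced blocks, and there the pieces decouple exactly. This is an
analogue of Sinai's use of the zeros of the simple random walk as regeneration
times~\cite{Sinai}. The exponent $1/4$ goes back to that paper, and is also known
for integrated lattice bridges~\cite{Vysotsky,BB}. What we add is the reduction
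through~\eqref{eq:identity}, which has no error term, and the exact
evaluation~\eqref{eq:q} of the resulting probability.

\subsection{The rate of decay and other distributions}

Theorem~\ref{thm:main} improves the exponent $1/16$ of~\cite{JKM} to $1/4$. We do
not claim that this is optimal, and the simulations in~\cite{CFFG} suggest a value
near $0.41$. By~\eqref{eq:q}, $q_m\sim\sqrt\pi\,m^{-1/4}/\Gamma(1/4)$, so a better
exponent would require more of the information in~\eqref{eq:maj} than the
inequalities $T_k\geq0$ retain.

Lemma~\ref{lem:change} relies on the density of $\delta(\psi)$ being constant. We
make no claim about other Dirichlet distributions, or about the random-matrix
distribution that arises for entanglement.

\section*{Appendix: Proof of Proposition~\ref{prop:exact}}

Since $(U,U')$ has a density, almost surely the $2m$ points are distinct and so
are $T_0,\dots,T_m$. We ignore the exceptional null set. Let $K\in\{0,\dots,m\}$
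be the index at which $T$ is smallest. For fixed $k$, the event $\{K=k\}$ is the
intersection of
\[
E=\Bigl\{\sum_{j=i}^{k}(U'_j-U_j)\geq0\text{ for }1\leq i\leq k\Bigr\}
\quad\text{and}\quad
F=\Bigl\{\sum_{j=k+1}^{i}(U_j-U'_j)\geq0\text{ for }k<i\leq m\Bigr\}.
\]
The event $E$ involves only the \emph{lower} points $(U_j,U'_j)_{j\leq k}$, and
$F$ only the \emph{upper} points $(U_j,U'_j)_{j>k}$.

\medskip\noindent\emph{The minimum separates the points.}
Let $B$ be the event that every lower point is smaller than every upper point.
Then $\{K=k\}\subseteq B$. This is vacuous for $k=0$ and $k=m$. Otherwise the
inequalities $T_k<T_{k-1}$ and $T_k<T_{k+1}$ give
\[
U_k<U'_k<U'_{k+1}<U_{k+1}.
\]
The event $B$ says that exactly $k$ of the $2k$ smallest points belong to $U$. All
$\binom{2m}{m}$ interleavings of the two samples are equally likely, so
\[
P(B)=\binom{2k}{k}\binom{2m-2k}{m-k}\Big/\binom{2m}{m}.
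\]

\noindent\emph{Each side is a smaller copy of the problem.}
Condition on $B$ and on the upper points, and let $s$ be the smallest upper point
($s=1$ if $k=m$). The density of $(U,U')$ is constant, and the only remaining
constraints are $0<U_1<\dots<U_k<s$ and $0<U'_1<\dots<U'_k<s$. The lower points
therefore form two independent ordered samples of size $k$ from $[0,s]$. The map
$t\mapsto1-t/s$, which reverses their order, turns $E$ into the event defining
$q_k$. So $E$ has conditional probability $q_k$ whatever the upper points are, and
\[
P(E\cap F\mid B)=q_k\,P(F\mid B).
\]
Likewise, given $B$ and the lower points, the upper points form two independent
ordered samples of size $m-k$ from $[r,1]$, where $r$ is the largest lower point
($r=0$ if $k=0$). The map $t\mapsto(t-r)/(1-r)$ shows that
$P(F\mid B)=q_{m-k}$. Writing $a_k=\binom{2k}{k}q_k$, we obtain
\[
P(K=k)=P(B)\,q_k\,q_{m-k}=a_k\,a_{m-k}\Big/\binom{2m}{m}.
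\]

\noindent\emph{The probabilities sum to one.}
Summing over $k$ gives $\sum_{k=0}^m a_ka_{m-k}=\binom{2m}{m}$ for every
$m\geq0$. In terms of formal power series,
\[
\Bigl(\sum_{m\geq0}a_mz^m\Bigr)^2=\sum_{m\geq0}\binom{2m}{m}z^m=(1-4z)^{-1/2}.
\]
As $a_0=1$, it follows that $\sum_m a_mz^m=(1-4z)^{-1/4}$. By the binomial series,
\[
a_m=\frac1{m!}\prod_{j=1}^m(4j-3),\qquad
\binom{2m}{m}=\frac1{m!}\prod_{j=1}^m(4j-2).
\]
The ratio of these two numbers is $q_m$, which proves~\eqref{eq:q}.\qed

\end{document}
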